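\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{Learning networked dynamical systems driven by non-white inputs:\\ a short proof and a necessary correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Doddi, Deka, Talukdar and Salapaka that a regularized Wiener filter recovers the graph of a networked linear system on $p+1$ nodes from $O(\log p)$ trajectories, either independent or consecutive. We give one short, self-contained argument for both regimes: a Chernoff bound controls the excess loss on a lattice, and random rounding extends this control to an $\ell_1$ ball. No restricted eigenvalue theorem is needed. We also show that the theorem is false as printed, because it omits the bias due to the finite length $N$ of each trajectory. We therefore prove it with one added hypothesis, a bound on this bias. The bound holds once $N$ is of order $1/m$, where $m$ is the weakest edge signal, and a counterexample shows that this order is necessary. The estimator, thresholds, regularization range, number of trajectories and confidence level of the original theorem are all retained.
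\end{abstract}

\section{INTRODUCTION}

In a networked linear dynamical system (LDS), each node updates its state from the states of its neighbors and from an input of its own. Passive topology learning asks for the graph when only the states are recorded. If the hidden inputs are correlated in time, regressing the present state on the previous one is in general inconsistent, and it is natural to work in the frequency domain.

\textbf{Prior Work:} \citet{materassi} related the support of the multivariate Wiener filter to the graph, and \citet{talukdar} used its phase to discard spurious two-hop edges. \citet{doddi} added an $\ell_1$ penalty and stated the finite-sample guarantee studied here, their Theorem 2.3. Following \citet{negahban}, their argument requires a bound on the gradient of the loss and a restricted eigenvalue property. Each is treated once for independent trajectories and again for consecutive ones, using Gaussian Lipschitz concentration, a restricted eigenvalue theorem for Gaussian matrices, and a series of covariance estimates for real and imaginary parts. We know of no other proof of their theorem. Later guarantees concern other estimators, for directed acyclic graphs \citep{veedu}, spectral precision matrices \citep{deb} and conservation laws \citep{rayas}. Gaussian quadratic forms and finite-window bias bounds are standard in this area \citep{basu,sun,lamperski}. In their setting, \citet{veedu} already obtain the same bound for both sampling regimes, and let the trajectory length grow with the required accuracy.

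\textbf{Random rounding:} Our main device is Maurey's sampling argument \citep{pisier}. \citet{barron} and \citet{chatterjee} analyze $\ell_1$ penalties by combining random rounding with a weighted union bound over a lattice, and we use their weights. The closest work in method is \citet{kawakita}, which extends this approach to Gaussian designs and bounds a R\'enyi divergence. \citet{oliveira} uses Maurey's argument to prove restricted eigenvalue bounds. We apply the rounding to the whole excess loss, and only inside an $\ell_1$ ball, where the lower bound remains a convex quadratic. The convexity argument of \citet{vdg} then places the estimator in that ball.

The goal of this article is a proof that can be checked from first principles and that covers both regimes at once. It requires one correction to the statement. The trajectory length prescribed by \citet{doddi} does not depend on the weakest edge, and with that length the estimator can fail with probability tending to one as the number of trajectories grows. We add the missing hypothesis and show that its dependence on the weakest edge is sharp.

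Section \ref{sec:main} gives the model and Theorems \ref{thm:error}, \ref{thm:structure} and \ref{thm:counter}. Section \ref{sec:analysis} reduces the error bound to one inequality, Section \ref{sec:proofs} derives the recovery guarantee, and Section \ref{sec:lemmas} proves the inequality. Section \ref{sec:counter} contains the counterexample, which the preceding proofs do not use. Section \ref{sec:ext} concludes.

\section{MAIN RESULTS}\label{sec:main}

Let $G=(V,E)$ be a connected undirected graph on $V=\{1,\dots,p+1\}$. Let $E_M$ be the set of pairs at distance one or two, and let $d$ be the maximum degree of $(V,E_M)$. The state is a real, centered, stationary Gaussian process satisfying
\begin{equation}\label{eq:lds}
x(k+1)=h\,x(k)+e(k),
\end{equation}
where $h$ is a real matrix whose off-diagonal entries are supported on $E$. The inputs $e_i$ are stationary and uncorrelated across nodes. Fix a frequency $f$, write $\iota=\sqrt{-1}$, and put
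\[
R_x(\tau)=\E[x(\tau)x(0)^T],\qquad \Phi_x=\sum_{\tau\in\mathbb Z}R_x(\tau)e^{-\iota f\tau}.
\]
As in \citet{doddi}, the diagonal input spectrum $\Phi_e$ is positive definite, and there are constants $L,U,C>0$ and $\delta>1$ with
\begin{equation}\label{eq:constants}
U^{-1}I\preceq\Phi_x\preceq L^{-1}I,\qquad \|R_x(\tau)\|_2\le C\delta^{-|\tau|}.
\end{equation}
The spectral bounds are needed only at the frequency $f$.

\textbf{Topology Learning:} With $\Theta=\Phi_x^{-1}$, the Wiener filter $W_i\in\C^p$ of node $i$ has entries $W_i[j]=-\Theta_{ij}/\Theta_{ii}$, $j\ne i$. Set
\[
m_i=\min_{j:(ij)\in E}|\Im W_i[j]|,\qquad m=\min_i m_i,
\]
and assume $m>0$. We need only the easy half of the characterization of \citet{talukdar}.

\begin{lemma}\label{lem:wiener}
$W_i$ has at most $d$ non-zero entries, and $W_i[j]$ is real if $(ij)\notin E$.
\end{lemma}
\begin{proof}
Eq.~\ref{eq:lds} gives
\begin{equation}\label{eq:theta}
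\Theta=(e^{\iota f}I-h)^H\Phi_e^{-1}(e^{\iota f}I-h).
\end{equation}
For distinct non-adjacent $i,j$, this reads $\Theta_{ij}=\sum_{l\ne i,j}h_{li}h_{lj}/\Phi_e(l,l)$. The sum is real, and it vanishes unless $i$ and $j$ have a common neighbor.
\end{proof}

\subsection{Regularized Wiener Filter Estimator}

We observe $n$ stationary trajectories $x^1,\dots,x^n$ of length $N$, in one of two regimes.

(i) \textbf{Restart \& record:} the trajectories are independent.

(ii) \textbf{Consecutive:} they are adjacent blocks of one trajectory of length $nN$.

Let $X^r=N^{-1/2}\sum_{k=0}^{N-1}x^r(k)e^{-\iota fk}$, and let $Z\in\C^{n\times(p+1)}$ have rows $(X^r)^T$. For a node $i$, let $\cY$ be column $i$ of $Z$ and let $\cX$ consist of the other columns. The estimator is any
\begin{equation}\label{eq:lasso}
\hat W_i\in\argmin_{\beta\in\C^p}\ \frac1{2n}\|\cY-\cX\beta\|_2^2+\lambda\|\beta\|_1,
\end{equation}
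and the estimated edge set is
\[
\hat E=\{(ij):|\Im\hat W_i[j]|+|\Im\hat W_j[i]|\ge m\}.
\]
This is the two-step rule of \citet{doddi} with their thresholds $\tau_1=\tau_2=m$, since their test on the moduli is implied by the test on the imaginary parts.

They also assume that the data are column-normalized. As the data are Gaussian, this is an event:
\[
\cN=\{\text{every column of $Z$ has Euclidean norm at most }\sqrt n\}.
\]
Accordingly, we bound the probability that $\cN$ holds and the estimator fails. A condition under which $\cN$ itself is likely is given in Section \ref{sec:ext}.

\subsection{Main Results}

Define the reference length $N_0$ and the finite-window bias $b_i\in\C^p$ by
\[
N_0=\frac{4CU\delta^{-1}}{(1-\delta^{-1})^2},\qquad b_i=\frac1n\E\big[\cX^H(\cY-\cX W_i)\big].
\]
The bias depends on $N$ but not on $n$. All three theorems below hold in both regimes.

\begin{theorem}[estimation error]\label{thm:error}
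Let $i\in V$ and $t>0$, and suppose that
\begin{equation}\label{eq:hyp}
N\ge N_0,\qquad n\ge576\,t,\qquad \lambda\ge\sqrt{\frac{32\,t}{nL}}.
\end{equation}
If $\rho:=\|b_i\|_2+2\lambda\sqrt d\le 1/(72\sqrt{UL})$, then
\[
\PP\big[\cN\text{ and }\|\hat W_i-W_i\|_2>32U\rho\big]\le8pe^{-t}.
\]
\end{theorem}

\begin{theorem}[structure learning]\label{thm:structure}
Let $\epsilon\in(0,1)$. Suppose that Eq.~\ref{eq:hyp} holds with $t=\log(16p^2/\epsilon)$, that $\lambda\le m/(1536U\sqrt d)$, and that
\begin{equation}\label{eq:bias}
\max_i\|b_i\|_2\le\frac{m}{80U}.
\end{equation}
Then $\PP[\cN\text{ and }\hat E\ne E]\le\epsilon$. Moreover, Eq.~\ref{eq:bias} holds whenever $N\ge40N_0\sqrt{U/L}\,/m$.
\end{theorem}

\textbf{Comparison with the original statement:} Apart from Eq.~\ref{eq:bias}, these hypotheses follow from those of Theorem 2.3 of \citet{doddi}. Put $\ell=\log(8p^2/\epsilon)$, so that $t\le4\ell/3$. In both regimes their hypotheses imply $N\ge N_0$ and
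\[
4\sqrt{3\ell/(nL)}\le\lambda\le m/(1536U\sqrt d),
\]
which suffices for $\lambda$ because $32t\le48\ell$. It remains to check $n\ge576t$.

(a) For restart \& record they require $n\ge c^{-1}\log(4c'p/\epsilon)$, with unspecified universal constants. As $t\le2\log(4p/\epsilon)$, we may take $c=1/1152$ and $c'=1$.

(b) For consecutive trajectories they require $\epsilon\ge8/p$, which gives $t\le4\log p$. Their lower bound on $n$ is at least $33^2(U/L+0.5)^2\log p\ge2450\log p\ge576t$.

Their remaining conditions are not used. The next theorem shows that Eq.~\ref{eq:bias} cannot be omitted.

\begin{theorem}[necessity of long trajectories]\label{thm:counter}
Fix $p\ge3$ and $f$ with $\sin f\ne0$. There are a constant $c_0>0$ and a family of systems on a path, indexed by small $\gamma>0$, with the following properties.

(a) The constants $C,\delta$ do not depend on $\gamma$. As $\gamma\to0$, the extreme eigenvalues $L,U$ of $\Theta$ have positive limits, and $0<m\to0$.

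(b) Fix $\gamma$ and $2\le N\le c_0/m$. With probability tending to one as $n\to\infty$, the event $\cN$ holds and $\hat E\ne E$ for every $0<\lambda\le m/(1536U\sqrt d)$.
\end{theorem}

For example, take $f=\pi/2$, $p=32$ and $\epsilon=1/3$. Since $N_0$ stays bounded as $\gamma\to0$, we can fix a multiple $N$ of four above it. For small $\gamma$ and large $n$, every hypothesis of the original theorem can then be met, in either regime, and its conclusion fails. The gap lies in Lemmas 3.1 and 3.3 of \citet{doddi}. Their proofs hold $\cX$ fixed while treating $\cY-\cX W_i$ as a centered Gaussian vector, which would force $b_i=0$.

\section{EXCESS-LOSS ANALYSIS OF THE REGULARIZED WIENER FILTER}\label{sec:analysis}

Fix a node $i$. Let $\cE=\cY-\cX W_i$, and define the excess loss
\[
D(\Delta)=\frac1{2n}\big(\|\cE-\cX\Delta\|_2^2-\|\cE\|_2^2\big),\qquad\Delta\in\C^p.
\]
One condition on the data controls the error:
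\begin{equation}\label{eq:key}
D(\Delta)\ge\frac{\|\Delta\|_2^2}{32U}-\|b_i\|_2\|\Delta\|_2-\frac78\lambda\|\Delta\|_1
\qquad\text{whenever }\lambda\|\Delta\|_1\le\frac1{72L}.
\end{equation}

\begin{proposition}\label{prop:det}
If Eq.~\ref{eq:key} holds and $\rho\le1/(72\sqrt{UL})$, then $\|\hat W_i-W_i\|_2\le32U\rho$.
\end{proposition}
\begin{proof}
Let $\Delta=\theta(\hat W_i-W_i)$, where $\theta$ is the largest number in $[0,1]$ for which $\lambda\|\Delta\|_1\le1/(72L)$. By convexity, the objective in Eq.~\ref{eq:lasso} is no larger at $W_i+\Delta$ than at $W_i$. Since $W_i$ has at most $d$ non-zero entries,
\[
D(\Delta)\le\lambda\big(\|W_i\|_1-\|W_i+\Delta\|_1\big)\le2\lambda\sqrt d\,\|\Delta\|_2-\lambda\|\Delta\|_1.
\]
Combining this with Eq.~\ref{eq:key} gives
\[
0\le\frac\lambda8\|\Delta\|_1\le\rho\|\Delta\|_2-\frac{\|\Delta\|_2^2}{32U}\le8U\rho^2.
\]
Hence $\|\Delta\|_2\le32U\rho$. Also $\lambda\|\Delta\|_1\le64U\rho^2\le1/(81L)<1/(72L)$, so $\theta=1$.
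\end{proof}

\begin{lemma}[uniform lower bound]\label{lem:uniform}
Under Eq.~\ref{eq:hyp}, the probability that $\cN$ holds and Eq.~\ref{eq:key} fails is at most $8pe^{-t}$.
\end{lemma}

\begin{lemma}[signal and bias]\label{lem:size}
We have $m_i\le\sqrt{U/L}$ and $\|b_i\|_2\le\frac{N_0}{2UN}\sqrt{U/L}$.
\end{lemma}

Both lemmas are proved in Section \ref{sec:lemmas}.

\section{PROOF OF MAIN THEOREMS}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Combine Lemma \ref{lem:uniform} with Proposition \ref{prop:det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
At every node, Eq.~\ref{eq:bias} and Lemma \ref{lem:size} give
\[
\rho\le\Big(\frac1{80}+\frac1{768}\Big)\frac mU\le\frac m{72U}\le\frac1{72\sqrt{UL}}.
\]
Apply Theorem \ref{thm:error} to all $p+1$ nodes. Outside an event of probability $8p(p+1)e^{-t}\le\epsilon$, the event $\cN$ implies $\|\hat W_i-W_i\|_2\le4m/9$ for every $i$. Then $|\Im\hat W_i[j]|+|\Im\hat W_j[i]|$ is at least $10m/9$ on edges. By Lemma \ref{lem:wiener}, it is at most $8m/9$ on non-edges. Thus $\hat E=E$. The last assertion of the theorem follows from Lemma \ref{lem:size}.
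\end{proof}

\section{PROOFS OF THE LEMMAS FOR BOTH REGIMES}\label{sec:lemmas}

Let $\Psi$ be the entrywise conjugate of $\Phi_x$, which has the same eigenvalues. Put
\[
\Sigma=\frac1n\E[Z^HZ],\qquad\sigma(u)^2=u^H\Sigma u,\qquad
\eta=\frac1N\sum_{\tau\in\mathbb Z}|\tau|\,C\delta^{-|\tau|}=\frac{N_0}{2UN}.
\]
We regard $v\in\C^p$ as a vector in $\C^{p+1}$ with $v[i]=0$, so that $\cX v=Zv$.

The sampling regime enters only through the next lemma. Part (a) is the usual bias bound for an averaged periodogram, also found in Lemma 5.1 of \citet{doddi}. Part (b) shows that the same number $\eta$ bounds the dependence between trajectories.

\begin{lemma}[covariance]\label{lem:cov}
(a) $\|\Sigma-\Psi\|_2\le\eta$. (b) For $u\in\C^{p+1}$, the covariance matrix of $Zu$, viewed as a vector in $\mathbb R^{2n}$, has trace $n\sigma(u)^2$ and norm at most $\sigma(u)^2+\eta\|u\|_2^2$.
\end{lemma}
\begin{proof}
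Part (a) holds because $\Sigma$ is the conjugate of
\begin{equation}\label{eq:fejer}
\hat\Phi:=\E[X^r(X^r)^H]=\sum_{|\tau|<N}\Big(1-\frac{|\tau|}N\Big)R_x(\tau)e^{-\iota f\tau}.
\end{equation}
For (b), the Hermitian matrix $\Gamma=\E[(Zu)(Zu)^H]$ has diagonal entries $\sigma(u)^2$, which gives the trace. For independent trajectories it is diagonal. For consecutive ones, fix a block $r$ and a lag $\tau$. At most $|\tau|$ times $k$ in the block have $k-\tau$ outside it. Therefore
\[
\sum_{r'\ne r}|\Gamma_{rr'}|\le\frac1N\sum_\tau|\tau|\,\|R_x(\tau)\|_2\|u\|_2^2\le\eta\|u\|_2^2.
\]
In both cases, Gershgorin's theorem gives $\|\Gamma\|_2\le\sigma(u)^2+\eta\|u\|_2^2$. The real covariance has no larger norm, since $\E[(\Re\,\xi^HZu)^2]\le\xi^H\Gamma\xi$ for all $\xi\in\C^n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
Let $w$ be column $i$ of $\Psi^{-1}$ divided by $\Theta_{ii}$. Then $w[i]=1$ and $w[j]=-W_i[j]$ for $j\ne i$, so $\cE=Zw$. By Eq.~\ref{eq:constants},
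\begin{equation}\label{eq:w}
\frac{\|w\|_2^2}U\le w^H\Psi w=\frac1{\Theta_{ii}}\le\frac1L.
\end{equation}
Thus $m_i\le\|w\|_2\le\sqrt{U/L}$. The vector $b_i$ is $\Sigma w$ with coordinate $i$ deleted, and $\Psi w$ vanishes outside that coordinate. Hence $\|b_i\|_2\le\|(\Sigma-\Psi)w\|_2\le\eta\sqrt{U/L}$.
\end{proof}

We use one concentration inequality, the Chernoff bound for Gaussian quadratic forms \citep[cf.][]{laurent}. For a standard Gaussian vector $g$, a real square matrix $M$ and $y>0$,
\begin{equation}\label{eq:chernoff}
\PP\big[g^TMg-\operatorname{tr}M>2\|M\|_F\sqrt y+2\|M\|_2\,y\big]\le e^{-y}.
\end{equation}
To verify it for $M\ne0$, diagonalize $(M+M^T)/2$ and use $-z-\frac12\log(1-2z)\le z^2/(1-2|z|)$ for $|z|<1/2$. This gives
\[
\log\E e^{\nu(g^TMg-\operatorname{tr}M)}\le\frac{\nu^2\|M\|_F^2}{1-2\nu\|M\|_2}\qquad\text{for }0<2\nu\|M\|_2<1.
\]
Now apply Markov's inequality with $\nu=\sqrt y/(\|M\|_F+2\|M\|_2\sqrt y)$.

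\begin{lemma}[one vector]\label{lem:one}
Let $N\ge N_0$, $v\in\C^p$ and $0<y\le n/576$. With probability at least $1-e^{-y}$,
\[
D(v)\ge Q(v)-\frac{6y}{nL},\qquad\text{where }Q(v):=\frac{\|v\|_2^2}{32U}-\Re(v^Hb_i).
\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(v)$. Since $\eta\le1/(2U)$, Lemma \ref{lem:cov}(a) and Eq.~\ref{eq:w} give
\[
\sigma^2\ge\frac{\|v\|_2^2}{2U}\ge\eta\|v\|_2^2,\qquad
\sigma(w)^2+\eta\|w\|_2^2\le\frac1L+2\eta\frac UL\le\frac2L.
\]
As vectors in $\mathbb R^{2n}$, $Zv$ and $Zw$ are jointly Gaussian. Write them as $Ag$ and $Bg$ for one standard Gaussian vector $g$. By Lemma \ref{lem:cov}(b),
\[
\|A\|_F^2=n\sigma^2,\qquad\|A\|_2^2\le2\sigma^2,\qquad\|B\|_2^2\le2/L.
\]
We have $-nD(v)=g^TMg$ with $M=A^T(B-A/2)$. Setting $q=\sigma^2/2+\sigma/\sqrt L$, we get $\|M\|_F\le\sqrt{2n}\,q$ and $\|M\|_2\le2q$. By Eq.~\ref{eq:chernoff} and $\sqrt{y/n}\le1/24$, with probability at least $1-e^{-y}$,
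\[
\E D(v)-D(v)\le\Big(\sqrt{\frac{8y}n}+\frac{4y}n\Big)q\le3q\sqrt{\frac yn}
\le\frac{\sigma^2}{16}+3\sigma\sqrt{\frac y{nL}}\le\frac{7\sigma^2}{16}+\frac{6y}{nL}.
\]
The last step is the arithmetic--geometric mean inequality. Finally, $\E D(v)=\sigma^2/2-\Re(v^Hb_i)$ and $\sigma^2/16\ge\|v\|_2^2/(32U)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
We may assume $8pe^{-t}\le1$. Call a vector in $\C^p$ an \emph{atom} if it has exactly one non-zero entry, equal to $\pm\lambda/\sqrt2$ or $\pm\iota\lambda/\sqrt2$. There are $4p$ atoms. Let $K=\lfloor n/(576t)\rfloor\ge n/(1152t)$.

For $1\le s\le K$, apply Lemma \ref{lem:one} with $y=st$ to every sum of $s$ atoms, and recall that $t/(nL)\le\lambda^2/32$. Outside an event of probability at most $\sum_{s\ge1}(4pe^{-t})^s\le8pe^{-t}$,
\begin{equation}\label{eq:lattice}
D(v)\ge Q(v)-\frac3{16}\lambda^2s\qquad\text{for every sum $v$ of $s\le K$ atoms.}
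\end{equation}
The case $s=0$ is trivial. Fix data satisfying Eq.~\ref{eq:lattice} and $\cN$. We show that Eq.~\ref{eq:key} holds.

Let $\lambda\|\Delta\|_1\le1/(72L)$. Splitting each entry into real and imaginary parts, write $\Delta=\sum_ac_a\,a$ as a combination of atoms with $c_a\ge0$ and
\[
\mu:=\sum_ac_a\le\frac{2\|\Delta\|_1}\lambda\le\frac1{36L\lambda^2}\le\frac n{1152t}\le K.
\]
Draw $a_1,\dots,a_K$ independently, each equal to the atom $a$ with probability $c_a/K$ and to zero with probability $1-\mu/K$. Let $v$ be their sum and $s$ the number of non-zero draws. With $\E'$ denoting expectation over these draws, $\E'v=\Delta$ and $\E's=\mu$. Since $D$ is quadratic and the columns of $\cX$ are normalized,
\[
\E'D(v)-D(\Delta)=\frac1{2n}\E'\|\cX(v-\Delta)\|_2^2\le\frac K{2n}\E'\|\cX a_1\|_2^2\le\frac14\lambda^2\mu.
\]
Average Eq.~\ref{eq:lattice} and apply Jensen's inequality to the convex function $Q$. This gives
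\[
D(\Delta)\ge Q(\Delta)-\frac7{16}\lambda^2\mu\ge Q(\Delta)-\frac78\lambda\|\Delta\|_1.
\]
Eq.~\ref{eq:key} follows, because $\Re(\Delta^Hb_i)\le\|b_i\|_2\|\Delta\|_2$.
\end{proof}

\section{A COUNTEREXAMPLE FOR SHORT TRAJECTORIES}\label{sec:counter}

Let $W_i^N$ be the coefficient vector of the best complex-linear predictor of $X_i^r$ from the other entries of $X^r$. For fixed $N$, least squares converges to $W_i^N$ rather than to $W_i$. We exhibit a non-edge at which $W_i^N$ has imaginary part of order $1/N$, and make $m$ small by placing weak edges elsewhere.

\begin{proof}[Proof of Theorem \ref{thm:counter}]
\textbf{The systems.} On the path $1,2,\dots,p+1$, take $h=h^0+\gamma J$. Here $h^0_{21}=h^0_{23}=1$, $J_{j,j+1}=1$ and $J_{j+1,j}=2$ for $1\le j\le p$, and all other entries vanish. The inputs are independent Gaussian processes. The input $e_1$ has autocovariance $3$ at lag $0$, $1$ at lags $\pm1$, and $0$ elsewhere, so its spectrum is $3+2\cos\omega\ge1$. The other inputs are white with unit variance. We will rescale all inputs at the end.

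Since $(h^0)^2=0$, for small $\gamma$ we have $\|h\|_2\le2$ and $\|h^2\|_2\le1/16$, and hence $\|h^j\|_2\le8\cdot4^{-j}$. The stationary solution $x(k)=\sum_{j\ge0}h^je(k-1-j)$ therefore satisfies the decay bound with $\delta=4$ and a fixed $C$. By Eq.~\ref{eq:theta}, $\Theta$ has a positive definite limit as $\gamma\to0$, and
\[
\Im\Theta_{jl}=\Big(\frac{h_{jl}}{\Phi_e(j,j)}-\frac{h_{lj}}{\Phi_e(l,l)}\Big)\sin f.
\]
The modulus of this quantity tends to $|\sin f|$ on the first two edges, and equals $\gamma|\sin f|$ on the others. Thus $m/\gamma$ has a finite positive limit, which proves (a). The two-hop entries $\Theta_{j,j+2}=h_{j+1,j}h_{j+1,j+2}$ are also non-zero, so the support of the Wiener filters is exactly $E_M$.

\textbf{The bias at $\gamma=0$.} Now $x_j(k)=e_j(k-1)$ for $j\ne2$, and
\[
x_2(k)=x_1(k-1)+x_3(k-1)+e_2(k-1).
\]
Put $z=e^{\iota f}$ and $\alpha=1-1/N\ge1/2$. Eq.~\ref{eq:fejer} gives
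\[
\hat\Phi_{12}=1+3\alpha z+\Big(1-\frac2N\Big)z^2,\quad\hat\Phi_{13}=0,\quad
\hat\Phi_{22}=5+2\alpha\cos f,\quad\hat\Phi_{23}=\alpha\bar z,\quad\hat\Phi_{33}=1.
\]
The remaining nodes are independent of the first three. The variable $X_3^r$ is orthogonal both to $X_1^r$ and to $X_2^r-\alpha\bar zX_3^r$. So the best predictor of $X_1^r$ is
\[
\frac{\hat\Phi_{12}}{\hat\Phi_{22}-\alpha^2}\,(X_2^r-\alpha\bar zX_3^r).
\]
Since $\Im(\bar z\hat\Phi_{12})=-2\sin f/N$, we obtain
\begin{equation}\label{eq:spurious}
|\Im W_1^N[3]|=\frac{2\alpha|\sin f|}{N(\hat\Phi_{22}-\alpha^2)}\ge\frac{|\sin f|}{7N}.
\end{equation}

\textbf{Small $\gamma$.} All implied constants below depend only on $p$ and $f$. By Eq.~\ref{eq:theta}, the state spectrum is within $O(\gamma)$ of its value at $\gamma=0$, and its eigenvalues are bounded away from $0$ and $\infty$, uniformly over all frequencies. The matrix $\hat\Phi$ is an average of this spectrum against the Fej\'er kernel, so it has the same properties uniformly in $N$. Hence $W_1^N$ is within $O(\gamma)=O(m)$ of its value at $\gamma=0$.

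Multiply all inputs by $1/3$. This preserves (a), $m$ and $W_1^N$, and makes the diagonal entries of $\Sigma$ at most $7/9+O(\gamma)<1$. For fixed $N$ and $\gamma$, Lemma \ref{lem:cov}(b), Eq.~\ref{eq:chernoff} and polarization show that $Z^HZ/n\to\Sigma$ in probability. In particular $\PP[\cN]\to1$. Optimality in Eq.~\ref{eq:lasso} gives
\[
\big\|n^{-1}\cX^H\cX\,\hat W_1-n^{-1}\cX^H\cY\big\|_\infty\le\lambda=O(m).
\]
So, with probability tending to one, $\|\hat W_1-W_1^N\|_2=O(m)$ for all the stated values of $\lambda$. By Eq.~\ref{eq:spurious}, there is a constant $c_1=c_1(p,f)>0$ such that on this event
\[
|\Im\hat W_1[3]|\ge\frac{|\sin f|}{7N}-c_1m.
\]
Take $c_0=|\sin f|/(7(c_1+1))$. If $N\le c_0/m$, the right side is at least $m$, and the non-edge $(1\,3)$ belongs to $\hat E$.
\end{proof}

\section{EXTENSIONS AND PATH FORWARD}\label{sec:ext}

One lower bound on the excess loss yields exact recovery in both regimes, with identical constants. For fixed $C,\delta,L,U$, it suffices to take $n=O(d\,m^{-2}\log(2p/\epsilon))$ trajectories of length $N=O(1/m)$. The observation time is thus logarithmic in the size of the network, as \citet{doddi} asserted.

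\textbf{Population normalization:} Suppose that every diagonal entry of $\Sigma$ is at most $8/9$. Apply Eq.~\ref{eq:chernoff} to each column of $Z$, with $M=A^TA$ and $y=n/576$, using the bounds on $A$ from Lemma \ref{lem:one}. This gives $\PP[\cN^c]\le(p+1)e^{-n/576}$. Under the hypotheses of Theorem \ref{thm:structure}, it follows that $\PP[\hat E\ne E]\le9\epsilon/8$.

\textbf{Other windows:} Theorem \ref{thm:counter} concerns the rectangular window used by this estimator, and is not a lower bound for all methods. Smooth tapers have smaller bias. It would be useful to determine how far they reduce the dependence of the observation time on $m$.

\end{document}
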